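# Exact penalty thresholds for minimal Markov models of growing or unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal Markov model groups the words of length $M$ that have the same transition law. García and González-López showed that, for fixed $M$, maximizing the BIC over all partitions recovers this grouping. We determine the least penalty per class with this property, including its constant, for every source and for orders growing almost as fast as the contexts can be observed. Its worst value over sources is $\ln\ln n+|A|^M g(|A|^{-M}\ln\ln n)$, where $A$ is the alphabet and $g$ is an explicit function increasing from $1/\pi$ to $\ln 2$. In particular, the BIC is consistent for all sources up to $|A|^M\approx\frac\pi2(|A|-1)\ln n$, and not beyond. For nonlattice sources we find a different exact formula, with $|A|^M/\sqrt M$ in the role of $|A|^M$. We also obtain a strongly consistent estimator that needs no bound on the order and runs in polynomial time.

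## 1. Introduction

This work concerns Markov chains of finite order on a finite alphabet $A$. A full model of order $M$ has one transition law for each of the $|A|^M$ contexts. The context trees of Rissanen (1983) and Bühlmann and Wyner (1999) save parameters by joining contexts with a common suffix. García and González-López (2010) allowed arbitrary partitions of the contexts. Their main result, Theorem 2.2 of that paper, states that for a fixed order the partition with the largest BIC is eventually almost surely the minimal one. See also García and González-López (2017).

Later consistency results for these models keep the order fixed. García, González-López and Gomez Sanchez (2024) reduced the penalty to order $\ln\ln n$, the rate of Hannan and Quinn (1979). Majumder, Lahiri and Martin (2022) proved consistency of convex clustering tuned by the BIC. For growing orders, Majumder, Martin and Lahiri (2026) obtained a central limit theorem, but did not treat selection. More is known for smaller model classes. The BIC estimates the order of a full chain with no prior bound (Csiszár and Shields, 2000), and it estimates context trees among depths $o(\ln n)$ (Csiszár and Talata, 2006). Penalties of order $\ln\ln n$ suffice for full chains under a logarithmic cutoff (van Handel, 2011).

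In this paper both the order and the penalty vary with the sample size, and we locate the boundary between consistency and inconsistency. The results for trees do not carry over. A class can be split in so many ways that the gain from the best split grows with the number of contexts, while the BIC charges for only one new class. The constant $1/\pi$ at one end of our formula comes from the classical optimal splitting of a normal sample (Cox, 1957; Hartigan, 1978). To our knowledge the threshold theorem, the full curve $g$ and the nonlattice formula are new.

Section 2 gives the threshold (Theorem 2.1), evaluates it (Theorems 2.2 and 2.3) and removes the bound on the order (Theorem 2.4). Section 3 shows that a merging algorithm succeeds under the same conditions. Section 4 contains the conclusions and Section 5 the proofs.

## 2. Penalties for minimal Markov models

### 2.1. Notation

A *source* is a stationary ergodic Markov chain $(X_t)_{t\in\mathbb Z}$ on $A$, of finite order and positive entropy rate. Zero transition probabilities and periodicity are allowed. Its least order is $M^*$. We write $P(s)$ for the probability of a word, $P(a|s)$ for a transition probability, and $P(B)=\sum_{s\in B}P(s)$.

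For $M\ge M^*$, the *contexts* are the elements of $\mathcal S_M=\{s\in A^M:P(s)>0\}$. The *minimal partition* $\mathcal L^*_M$ puts two contexts in the same class exactly when their transition laws agree. The law of a class $L$ is denoted by $p_L$. The number of classes $K^*$, their laws and their probabilities do not depend on $M$.

For a sample $X_1^n$ and a set $B$ of words of length $M<n$, put
$$N_n(B,a)=|\{t:M<t\le n,\ X_{t-M}^{t-1}\in B,\ X_t=a\}|,$$
$$N_n(B)=\sum_aN_n(B,a),\qquad \hat p_B(a)=\frac{N_n(B,a)}{N_n(B)}.$$
The candidates of order $M$ are all partitions $\mathcal L$ of $\{s\in A^M:N_n(s)>0\}$. For a penalty $\lambda>0$ per class, the criterion is
$$\ln\mathrm{ML}_M(\mathcal L)-\lambda(|\mathcal L|-1),\qquad \mathrm{ML}_M(\mathcal L)=\prod_{B\in\mathcal L}\prod_{a\in A}\hat p_B(a)^{N_n(B,a)}.\tag{1}$$
The BIC corresponds to $\lambda=\frac{|A|-1}2\ln n$.

**Definition 2.1.** The criterion *succeeds* if all contexts are observed and $\mathcal L_M^*$ is the only maximizer of (1). It *overfits* if all contexts are observed and some partition with $K^*+1$ classes has a larger value than $\mathcal L_M^*$.

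Write $u_n=\ln\ln n$ and $\omega_M=\min_{s\in\mathcal S_M}P(s)$. Fix any $\delta\in(0,1)$. The *admissible orders* are
$$\mathcal M_n=\{M\ge M^*:n\omega_M\ge n^\delta\}.$$

**Remark 2.1.** Every sequence $M^*\le M_n=o(\ln n)$ is eventually admissible. If $n\omega_{M_n}\to0$, the rarest context is missing with probability tending to one, so success is impossible. As $\delta\downarrow0$, the admissible range reaches this limit to first order in $M$.

### 2.2. The threshold of a source

For a class $L$, let $d_L=|\operatorname{supp}p_L|-1$. Take independent standard Gaussian vectors $Z_s$, $s\in\mathcal S_M$, with $Z_s\in\mathbb R^{d_L}$ for $s\in L$. For $B\subset L$, set
$$T(B)=\frac1{2P(B)}\Big|\sum_{s\in B}\sqrt{P(s)}\,Z_s\Big|^2,\qquad T(\emptyset)=0.$$

**Definition 2.2.** The *splitting gain* $\Gamma_M$ and the *threshold* $Q_M$ of the source are
$$\Gamma_M=\max_{L\in\mathcal L_M^*}\ \max_{B\subset L}\ \{T(B)+T(L\setminus B)-T(L)\},$$
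$$Q_M(u)=\min\{x\ge0:\Pr(\Gamma_M>x)\le e^{-u}\}.$$

We call $M$ *degenerate* if $\Gamma_M\equiv0$, that is, if every class with $d_L\ge1$ is a singleton.

**Theorem 2.1.** *Consider any source, orders $M_n\in\mathcal M_n$ and penalties $\lambda_n>0$. Let $Q_n=Q_{M_n}(u_n)$ and $0<\varepsilon<1$.*

1. *If $\lambda_n=o(n)$ and $\lambda_n\ge(1+\varepsilon)Q_n$ for all large $n$, the criterion succeeds eventually almost surely.*
2. *If $\lambda_n\le(1-\varepsilon)Q_n$ for all large $n$, then almost surely it overfits for infinitely many $n$.*
3. *Along any subsequence on which $\lambda_n\le(1-\varepsilon)Q_n$ and $Q_n/u_n\to\infty$, the probability of overfitting tends to one.*

### 2.3. The worst source

Let $\Phi$ be the standard normal distribution function and $r=\Phi'/\Phi$. Define $g$ on $[0,\infty)$ through a parameter $\theta\ge0$ by
$$v(\theta)=\frac{\theta^2}2+\theta r(\theta)-\ln(2\Phi(\theta)),\qquad g(v(\theta))=\frac{r(\theta)^2}2+\ln(2\Phi(\theta)).\tag{2}$$
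Section 5.3 shows that $g$ is well defined and increases from $1/\pi$ to $\ln2$. Some rounded values are as follows.

| $v$ | 0 | 0.055 | 0.267 | 1.440 | $\infty$ |
|---|---|---|---|---|---|
| $g(v)$ | 0.318 | 0.454 | 0.562 | 0.672 | 0.693 |

Put
$$\Lambda(S,u)=u+S\,g(u/S).$$

**Theorem 2.2.** *For every source, as $u\to\infty$ and uniformly in $M\ge M^*$,*
$$Q_M(u)\le(1+o(1))\,\Lambda(|A|^M,u).$$
*For independent uniform symbols, $Q_M(u)\sim\Lambda(|A|^M,u)$ uniformly in $M\ge1$. For every source and every fixed nondegenerate $M$, $Q_M(u)\sim u$.*

**Remark 2.2.** At a fixed nondegenerate order, the penalty $c\ln\ln n$ per class is therefore strongly consistent for $c>1$ and not for $c<1$, whatever the alphabet. The theorem of García and González-López (2010) is the case of constant $M_n$ and $\lambda_n=\frac{|A|-1}2\ln n$.

### 2.4. Nonlattice sources

When the contexts have very different probabilities, only those of comparable probability contribute much to the same split. This lowers the threshold.

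**Definition 2.3.** A source is *nonlattice* if all its transition probabilities are positive and there are no $h>0$, $b\in\mathbb R$ and $\chi:A^{M^*}\to\mathbb R$ such that
$$\ln P(a|s)+\chi(s')-\chi(s)\in b+h\mathbb Z\qquad\text{for all }s\in A^{M^*},\ a\in A.$$
Here $s'$ consists of the last $M^*$ symbols of $sa$.

For such a source, let $U_1,U_2,\dots$ be independent and uniform on $A$, and put
$$\sigma^2=\lim_{M\to\infty}\frac{\operatorname{Var}\ln P(U_1^M)}M>0,\qquad \alpha=\max_{L\in\mathcal L_M^*}\frac{|L|}{|A|^M},\qquad \rho_M=\frac{\alpha|A|^M}{\sigma\sqrt{2\pi M}}.$$
The number $\alpha$ does not depend on $M$. For $\beta<1$ define
$$H(\beta)=2\int_0^\infty\ln\Big[\Phi\big(\tfrac x2\big)+e^{-\beta(1-\beta)x^2/2}\,\Phi\big((\beta-\tfrac12)x\big)\Big]\frac{dx}x,$$
and let
$$\Psi(\rho,u)=\inf_{0<\beta<1}\frac{u+\rho H(\beta)}\beta.$$

**Theorem 2.3.** *For a nonlattice source, $Q_M(u)\sim\Psi(\rho_M,u)$ as $u\to\infty$, uniformly in $M>M^*$. In particular, $Q_M(u)\sim\rho_M$ if $u=o(\rho_M)$, and $Q_M(u)\sim u$ if $\rho_M=o(u)$.*

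**Example 2.1.** In Example 3.1 of García and González-López (2010), the loops at $000$, $111$ and $222$ have probabilities $0.2$, $0.3$ and $0.5$. Since $\ln(3/2)/\ln(5/2)$ is irrational, that source is nonlattice. It has $\alpha=4/9$.

We can now say how far the BIC itself can be used.

**Corollary 2.1.** *Use the BIC at orders $M_n\in\mathcal M_n$, and let $b=\limsup|A|^{M_n}/\ln n$.*

1. *If $b<\frac\pi2(|A|-1)$, it succeeds eventually almost surely, for every source.*
2. *If $b>\frac\pi2(|A|-1)$ and the symbols are independent and uniform, its probability of overfitting tends to one along a subsequence.*
3. *For a nonlattice source, the first conclusion holds if $\limsup\rho_{M_n}/\ln n<\frac{|A|-1}2$, and the second if this upper limit exceeds $\frac{|A|-1}2$.*

*Proof.* The functions $\Lambda$ and $\Psi$ are homogeneous of degree one and continuous on $[0,\infty)^2$. They satisfy $\Lambda(S,u)\ge\Lambda(S,0)=S/\pi$ and $\Psi(\rho,u)\ge\Psi(\rho,0)=\rho$ (Sections 5.3 and 5.4). Apply parts 1 and 3 of Theorem 2.1 with Theorems 2.2 and 2.3. ∎

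For a nonlattice source, the critical number of contexts is thus of order $\ln n\sqrt{\ln\ln n}$.

### 2.5. Unknown order

We now list the one-class model once, at order $0$, together with all candidates of orders $1\le M<n$ having at least two classes. Over this list we maximize
$$\ln\mathrm{ML}_M(\mathcal L)-(|\mathcal L|-1)\big(c_1\ln\ln n+c_2|A|^M\big),\qquad c_1,c_2>0.\tag{3}$$
A maximizer is *correct* if it equals $\mathcal L_M^*$ for some $M\ge M^*$. All these partitions describe the same model.

**Theorem 2.4.** *If $c_1>1$ and $c_2>\ln2$, then for every source, eventually almost surely, every maximizer of (3) is correct.*

*This conclusion fails for independent uniform symbols if $c_1<1$ or $c_2<1/\pi$. For each $c_2<\ln2$, it also fails when $c_1>1$ is close enough to one.*

## 3. Minimal partition estimation algorithm

An exhaustive search over partitions is not needed. The following is Algorithm 3.2 of García and González-López (2010), with a general stopping level.

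**Algorithm 3.1.** Given $M$ and $\lambda$, start from the partition of the observed words into singletons.

1. Find two blocks minimizing
$$J(B,B')=N_n(B)D(\hat p_B\|\hat p_{B\cup B'})+N_n(B')D(\hat p_{B'}\|\hat p_{B\cup B'}),$$
where $D$ is relative entropy.
2. If the minimum is less than $\lambda$, merge the two blocks and repeat. Otherwise, or if one block remains, stop.

**Corollary 3.1.** *Under the assumptions of Theorem 2.1(1), Algorithm 3.1 returns $\mathcal L^*_{M_n}$ eventually almost surely.*

*For $c_1>1$ and $c_2>\ln2$, run it with $\lambda=c_1u_n+c_2|A|^M$ at each order $M\ge1$ with $c_2|A|^M\le n\ln|A|$. Maximize (3) over the outputs with at least two classes and the model of order $0$. The result is eventually almost surely correct, and it takes $O(n^3)$ arithmetic operations.*

## 4. Conclusions

The price of a new class depends on the number of contexts as well as on the number of parameters. It is $\ln\ln n$ when there are few contexts. When there are many, it is $|A|^M/\pi$ for the worst source and $\rho_M$ for a nonlattice source. The BIC therefore supports only orders of size $\ln\ln n$, whereas the penalty (3) supports all orders.

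The results are asymptotic, and they leave open the boundary case $\lambda_n\sim Q_n$. For sources that are neither uniform nor nonlattice, Theorem 2.1 still gives the exact threshold as a Gaussian quantile, but we have not evaluated it in closed form for growing orders.

## 5. Proofs

The positive constants $c,C$ may depend on the source and on $\delta$, but not on $n$ or $M$. A probability is *negligible* in $n$ if it is $O(n^{-k})$ for every $k$.

We use two standard results on Gaussian variables.

* **Isoperimetry** (Ledoux and Talagrand, 1991, Chapter 1). If $Z$ is standard Gaussian, $F$ is 1-Lipschitz and $\Pr(F(Z)\le x)=\Phi(y)$, then $\Pr(F(Z)\le x+t)\ge\Phi(y+t)$ for $t\ge0$. Also $\operatorname{Var}F(Z)\le1$ and $\Pr(F(Z)>EF(Z)+t)\le e^{-t^2/2}$.
* **Strong approximation** (Zaitsev, 1998). The first $t$ partial sums of independent, identically distributed, bounded centred vectors with identity covariance can be coupled with a standard Brownian motion so that all errors are at most $(\ln t)^3$, except with probability negligible in $t$.

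### 5.1. Auxiliary results

Let $R_M$ be the number of contexts in classes with $d_L\ge1$. Any $|\mathcal S_{M^*}|$ consecutive contexts of a path include one of these, since otherwise the chain would be a deterministic cycle. Hence
$$ce^{-CM}\le P(s)\le Ce^{-cM},\qquad s\in\mathcal S_M.$$
These contexts have a fixed positive total probability, so $R_M\ge ce^{cM}$. For $M\in\mathcal M_n$ we also have $M\le C\ln n$ and $|\mathcal S_M|\le n$.

For $\emptyset\ne B\subsetneq L$ and $p=P(B)/P(L)$, expansion of the squares gives
$$T(B)+T(L\setminus B)-T(L)=\frac12\Big|\sum_{s\in L}e_B(s)Z_s\Big|^2,\qquad e_B(s)=\frac{\sqrt{P(s)}\,(1_B(s)-p)}{\sqrt{P(L)p(1-p)}}.\tag{4}$$
Since $\sum_se_B(s)^2=1$, the function $F(Z)=\sqrt{2\Gamma_M}$ is a 1-Lipschitz seminorm of $Z=(Z_s)$. The triangle inequality gives
$$\bigg|\sqrt{1-p}\,\Big|\sum_se_B(s)Z_s\Big|-\sqrt{2T(B)}\bigg|\le\sqrt{2pT(L)}.\tag{5}$$
In particular, $F\ge\sqrt{2T(B)}-\sqrt{2pT(L)}$ for all $B\subset L$.

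Write $\tau=\tau_M(u)=\sqrt{2Q_M(u)}$. Define $z_u$ by $1-\Phi(z_u)=e^{-u}$, so that $z_u^2\sim2u$.

**Lemma 5.1.** *For all large $u$, all nondegenerate $M$ and all $t\ge0$,*
$$\tau\ge z_u,\qquad \tau^2\ge\frac{cR_M}{M+1},$$
$$\Pr(F>\tau+t)\le e^{-u-t^2/2},\qquad \Pr(F>\tau-t)\ge1-\Phi(z_u-t).$$

*Proof.* The variable $F$ dominates a standard normal variable, so $\tau\ge z_u$. It has no atoms, so $\Pr(F\le\tau)=\Phi(z_u)$. Both tail bounds follow from isoperimetry and from $1-\Phi(z+t)\le(1-\Phi(z))e^{-t^2/2}$ for $z,t\ge0$.

By the pigeonhole principle, some class $L$ with $d_L\ge1$ contains a set $I$ of $j\ge cR_M/(M+1)$ contexts whose probabilities are within a factor two of each other. Let $\zeta_s$ be the first coordinate of $Z_s$, and take $B=\{s\in I:\zeta_s>0\}$. By (5),
$$F\ge(2j)^{-1/2}\sum_{s\in I}\zeta_s^+-\sqrt{2T(L)},\qquad\text{so}\qquad EF\ge\frac{\sqrt j}{2\sqrt\pi}-\sqrt{|A|}.$$
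For large $u$, $\tau$ is at least the median of $F$, which is at least $EF-1$. Also $\tau\ge1$. Thus $\tau\ge c\sqrt j$. ∎

On the vectors supported by $\operatorname{supp}p_L$ whose coordinates sum to zero, use the norm $|x|_L^2=\sum_ax(a)^2/p_L(a)$. Identify this space isometrically with $\mathbb R^{d_L}$. If $\xi$ has law $p_L$, then $1_{\{\xi\}}-p_L$ is centred with identity covariance. Define $Y(n)=(Y_s(n))_{s\in\mathcal S_M}$ by
$$Y_s(n)=\frac{N_n(s,\cdot)-N_n(s)p_L}{\sqrt{nP(s)}},\qquad s\in L.$$
Part (a) of the next lemma is a form of the typicality theorem of Csiszár and Shields (2000).

**Lemma 5.2.** *(a) There is an event $E_n$, whose complement has negligible probability, on which*
$$\Big|\frac{N_n(s)}{nP(s)}-1\Big|\le n^{-\delta/3},\qquad |Y_s(n)|\le C\ln n\qquad(M\in\mathcal M_n,\ s\in\mathcal S_M).$$

*(b) For each $M$ and $t$, the chain can be coupled with a standard Brownian motion $W=(W_s)$ so that*
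$$|Y(n)-W(n)/\sqrt n|\le n^{-\delta/7}\sqrt{R_M}$$
*for all $n\in[t/2,t]$ with $M\in\mathcal M_n$. The exceptional probability is negligible in $t$, uniformly in $M$.*

*Both statements also hold conditionally on $(X_i)_{i\le0}$, uniformly in this past.*

*Proof.* For a fixed order, let $\xi_{s,1},\xi_{s,2},\dots$ be the symbols following the successive occurrences of $s$. These variables are independent over both indices, have laws $P(\cdot|s)$, and are independent of the symbols up to time $M$ (Billingsley, 1961).

By Hoeffding's inequality and a union bound, except with negligible probability,
$$\big|\,|\{i\le k:\xi_{s,i}=a\}|-kP(a|s)\big|\le\sqrt k\,\ln n\tag{6}$$
for all $k\le n$, all $a$, and all contexts of admissible length. At length $M^*$, the Poisson equation for a finite irreducible chain writes $N_n(s)-nP(s)$ as a bounded term plus a martingale with bounded increments. By Azuma's inequality its modulus is at most $\sqrt n\ln n$, except with negligible probability.

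Let $\epsilon_M=\max_{s\in\mathcal S_M}|N_n(s)/(nP(s))-1|$. We have $|N_n(sa)-N_n(s,a)|\le1$. So if $\epsilon_M\le1$ and $M+1\in\mathcal M_n$, then (6) gives
$$\epsilon_{M+1}\le\epsilon_M+Cn^{-\delta/2}\ln n.$$
Induction over at most $C\ln n$ orders proves the first bound in (a). The second follows from (6).

For (b), couple the partial sums of $1_{\{\xi_{s,i}\}}-p_L$ with Brownian motions $V_s$, independently over $s$. Only $K^*$ laws occur, so the approximation is uniform. Except with negligible probability, we also have
$$|V_s(k)-V_s(nP(s))|\le|k-nP(s)|^{1/2}\ln t$$
for all $s$ and all integers $k,n\le t$. Put $W_s(x)=V_s(xP(s))/\sqrt{P(s)}$ and take $k=N_n(s)$. By (a),
$$|Y_s(n)-W_s(n)/\sqrt n|\le n^{-\delta/2}(\ln t)^3+n^{-\delta/6}\ln t\le n^{-\delta/7}.$$

Finally, conditioning on the past multiplies probabilities of future events by at most $1/\omega_{M^*}$, and leaves the law of the $\xi_{s,i}$ unchanged. ∎

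By Lemma 5.1, the error in (b) is $o(\tau_M(u_n))$, uniformly in nondegenerate $M\in\mathcal M_n$.

On $E_n$ we have $\hat p_B=p_L+o(1)$, uniformly in $M\in\mathcal M_n$ and $\emptyset\ne B\subset L$. Define the empirical splitting gain
$$\hat\Gamma_{n,M}=\max_{L\in\mathcal L_M^*}\ \max_{\emptyset\ne B\subsetneq L}\ \frac{N_n(B)N_n(L\setminus B)}{2N_n(L)}\,|\hat p_B-\hat p_{L\setminus B}|_L^2,$$
with an empty maximum equal to zero. It vanishes for degenerate $M$.

**Lemma 5.3.** *On $E_n$, the following hold uniformly in $M\in\mathcal M_n$.*

*(a) For nondegenerate $M$, $\sqrt{2\hat\Gamma_{n,M}}=F(Y(n))+o(\tau_M(u_n))$.*

*(b) Every refinement $\mathcal L$ of $\mathcal L_M^*$ satisfies*
$$\ln\mathrm{ML}_M(\mathcal L)-\ln\mathrm{ML}_M(\mathcal L_M^*)\le(1+o(1))(|\mathcal L|-K^*)\hat\Gamma_{n,M}.$$
*If $\hat\Gamma_{n,M}>0$, this holds with equality for some refinement with $K^*+1$ classes.*

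*(c) Given a sequence $\bar\lambda_n=o(n)$, for large $n$ and all $0<\lambda\le\bar\lambda_n$, every maximizer of (1) refines $\mathcal L_M^*$.*

*Proof.* We omit the index $n$ from the counts.

(a) We have $\hat p_B-p_L=\sum_{s\in B}\sqrt{nP(s)}\,Y_s/N(B)$. Thus each term in $\hat\Gamma_{n,M}$ has the form (4), with $Y$ in place of $Z$ and each $e_B(s)$ multiplied by $1+O(n^{-\delta/3})$. The error in (a) is therefore at most $Cn^{-\delta/3}\sqrt{R_M}\ln n$. Lemma 5.1 shows that this is $o(\tau_M(u_n))$.

(b) A class $L$ divided into $k\ge2$ blocks $B$ contributes $\sum_BN(B)D(\hat p_B\|\hat p_L)$ to the difference. By Taylor's formula, this is $1+o(1)$ times $\frac12\sum_BN(B)|\hat p_B-\hat p_L|_L^2$. Since
$$\hat p_B-\hat p_L=\Big(1-\frac{N(B)}{N(L)}\Big)(\hat p_B-\hat p_{L\setminus B}),$$
we obtain
$$\frac12\sum_BN(B)|\hat p_B-\hat p_L|_L^2\le\sum_B\Big(1-\frac{N(B)}{N(L)}\Big)\hat\Gamma_{n,M}=(k-1)\hat\Gamma_{n,M}.\tag{7}$$
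A split attaining $\hat\Gamma_{n,M}$ gives equality.

(c) Let $B(s)$ be the block containing $s$ in a maximizer. Up to a term independent of the partition, its negative log-likelihood is
$$\Delta=\sum_sN(s)D(\hat p_s\|\hat p_{B(s)}).$$
The corresponding sum for $\mathcal L_M^*$ is $o(n)$, so $\Delta\le o(n)+K^*\lambda=o(n)$. As $N(L)\ge cn$, each class $L$ contains some $s_L$ with $D(\hat p_{s_L}\|\hat p_{B(s_L)})=o(1)$. By Pinsker's inequality, $\hat p_{B(s_L)}=p_L+o(1)$. Hence $D(\hat p_s\|\hat p_{B(s_L)})=o(1)$ uniformly in $s\in L$.

Now $D(\hat p_s\|\hat p_{B(s)})\le D(\hat p_s\|\hat p_{B(s_L)})$. Otherwise, moving $s$ to $B(s_L)$ would raise the likelihood without adding a block. So $\hat p_{B(s)}=p_L+o(1)$ for every $s\in L$. The laws $p_L$ are distinct, and therefore no block meets two classes. ∎

### 5.2. Proof of Theorem 2.1

*Part 1.* We prove the following uniform statement. For every $\varepsilon>0$, eventually almost surely,
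$$\hat\Gamma_{n,M}\le(1+\varepsilon)Q_M(u_n)\qquad\text{for all }M\in\mathcal M_n.\tag{8}$$
Since $E_n$ holds eventually almost surely, part 1 follows from (8), used with $\varepsilon/2$, and Lemma 5.3(b,c).

Only nondegenerate orders need attention. Fix a small $\eta>0$, and put $t_j=(1+\eta)^j$ and $u=\ln\ln t_{j-1}$. Suppose that
$$F(Y(n))>(1+\eta)^2\tau_M(u_n)\quad\text{for some }n\in(t_{j-1},t_j]\text{ with }M\in\mathcal M_n.\tag{9}$$
For large $j$, either the coupling of Lemma 5.2(b) fails, or
$$\sup_{x\le t_j}F(W(x))>(1+\eta)\tau_M(u)\sqrt{t_j}.$$
By Lévy's maximal inequality for seminorms and Lemma 5.1, the latter event has probability at most
$$2e^{-u-\eta^2\tau_M(u)^2/2}\le2e^{-(1+\eta^2/4)u}\exp\Big(-\frac{c\eta^2R_M}{M+1}\Big).$$
This is summable over $M$ and $j$, because $R_M$ grows exponentially and $e^{-u}=O(1/j)$. The coupling failures are also summable, as only $O(j)$ orders occur in block $j$. By the Borel–Cantelli lemma, (9) occurs for only finitely many $j$. Lemma 5.3(a) now gives (8).

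*Part 2.* Here $Q_n>0$, so $M_n$ is nondegenerate. Put $n_j=\lceil\exp(j^{1+\eta})\rceil$ and $m_j=n_1+\dots+n_j$. Write $M=M_{n_j}$, $u=u_{n_j}$ and $\tau=\tau_M(u)$. Let $Y'_j$ be the vector $Y(n_j)$ computed from $X_{m_{j-1}+1}^{m_j}$ instead of $X_1^{n_j}$.

The difference $Y(n_j)-Y_j'$ is a signed sum of at most $2m_{j-1}$ martingale differences. By stationarity, each has mean square at most $|A|R_M/n_j$. Lemma 5.1 and Markov's inequality give
$$\Pr(|Y(n_j)-Y_j'|>\eta\tau)\le C\eta^{-2}(M+1)\,m_{j-1}/n_j.$$
This is summable, since $M\le Cj^{1+\eta}$ and $m_{j-1}/n_j\le2je^{-(j-1)^\eta}$.

By the conditional form of Lemma 5.2 and by Lemma 5.1,
$$\Pr\big(F(Y_j')>(1-2\eta)\tau\mid X_i,\ i\le m_{j-1}\big)\ge1-\Phi((1-\eta)z_u)-O(1/n_j).$$
The right side equals $j^{-(1-\eta)^2(1+\eta)+o(1)}$, whose sum diverges. The conditional Borel–Cantelli lemma shows that these events occur infinitely often. Thus $F(Y(n_j))>(1-3\eta)\tau$ infinitely often, almost surely. For small $\eta$, Lemma 5.3(a,b) gives overfitting at all large such times.

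*Part 3.* Here $\tau/z_u\to\infty$, so $\Pr(F>(1-\eta)\tau)\ge1-\Phi(z_u-\eta\tau)\to1$. Apply Lemmas 5.2 and 5.3(a,b). ∎

### 5.3. Proof of Theorem 2.2

For a standard normal variable $\zeta$, let
$$\kappa(\theta)=\ln Ee^{\theta|\zeta|}=\theta^2/2+\ln(2\Phi(\theta)).$$
Then $\kappa'=\theta+r$, and (2) reads $v=\theta\kappa'-\kappa$ and $g(v)=(\kappa')^2/2-v$. The derivatives of these two expressions are $\theta\kappa''$ and $r\kappa''$, both positive for $\theta>0$. So $v$ increases from $0$ to $\infty$, and $g$ increases from $r(0)^2/2=1/\pi$ to $\ln2$.

It follows that $\Lambda$ extends continuously to $[0,\infty)^2$, is homogeneous of degree one, and satisfies
$$u+S/\pi\le\Lambda(S,u)\le u+S\ln2.\tag{10}$$

For $0<\beta<1$, put
$$G(\beta)=\sup_{t\ge0}\Big\{\ln(2\Phi(t))-\frac{1-\beta}{2\beta}t^2\Big\}\ge0.$$
Given $S,u>0$, choose $\theta$ with $v(\theta)=u/S$, and take $\beta=\theta/(\theta+r(\theta))$. The concave function in braces is stationary at $t=\theta$, so $G(\beta)=\ln(2\Phi(\theta))-\theta r(\theta)/2$. For this $\beta$,
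$$u+SG(\beta)=\beta\Lambda(S,u).\tag{11}$$

The next lemma bounds the contribution of one context, whatever its probability and dimension.

**Lemma 5.4.** *If $Z$ is standard Gaussian in $\mathbb R^d$, $a,b\in\mathbb R^d$ and $0<\beta<1$, then*
$$\psi:=\ln E\exp\Big(\beta\max\big\{\langle a,Z\rangle-\tfrac12|a|^2,\ \langle b,Z\rangle-\tfrac12|b|^2\big\}\Big)\le G(\beta).$$

*Proof.* If $a=b$, then $\psi\le0$. Otherwise, integration over the two half-spaces gives
$$e^\psi=e^{-\beta(1-\beta)|a|^2/2}\Phi(x)+e^{-\beta(1-\beta)|b|^2/2}\Phi(y)$$
for some $x,y$ with $x+y=\beta|a-b|$. Let $q\in(0,1)$ be the first summand divided by the sum, and let $w=\sqrt{q(1-q)}$. Then
$$\psi=-\frac{\beta(1-\beta)}2\big(q|a|^2+(1-q)|b|^2\big)+q\ln\frac{\Phi(x)}q+(1-q)\ln\frac{\Phi(y)}{1-q}.\tag{12}$$

With $q$ fixed, let $f(h)$ be the maximum of the last two terms subject to $x+y=h$. Then $f(0)=0$, the maximum being attained at $\Phi(x)=q$. Since $(\ln\Phi)''<0$, the maximizer is unique and smooth in $h$, and it satisfies
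$$f'(h)=q\,r(x)=(1-q)\,r(y).$$
The formula $1/r(x)=\int_0^\infty e^{xt-t^2/2}dt$ shows that $r$ is decreasing and log-concave. As $w\le1/2$, for $h\ge0$ we get
$$f'(h)=w\sqrt{r(x)r(y)}\le w\,r(h/2)\le w\,r(wh).$$
Integration gives $f(h)\le\ln(2\Phi(wh))$.

Finally, $q|a|^2+(1-q)|b|^2\ge w^2|a-b|^2$. With $t=w\beta|a-b|$, equation (12) yields $\psi\le\ln(2\Phi(t))-\frac{1-\beta}{2\beta}t^2$. ∎

For $s\in L$ and $a\in\mathbb R^{d_L}$, write
$$\ell_s(a)=\sqrt{P(s)}\langle a,Z_s\rangle-\tfrac12P(s)|a|^2,\qquad \ell_B=\sum_{s\in B}\ell_s.$$
Then $T(B)=\max_a\ell_B(a)$.

**Lemma 5.5.** *For $x\ge1$ and $0<\eta<1$, there is a nonrandom set $\mathcal N\subset\mathbb R^{d_L}$ of at most $\nu=C_\eta(1+M+\ln x)$ points such that, for all $B\subset L$,*
$$\max_{a\in\mathcal N}\ell_B(a)\ge(1-\eta)\min\{x,T(B)\}-\tfrac12.$$

*Proof.* Let $h=\sqrt{2x/\omega_M}$. Cover dyadic annuli to obtain a set $\mathcal N\ni0$ of the stated size such that every $b$ with $1\le|b|\le h$ lies within $\sqrt\eta\,|b|$ of $\mathcal N$.

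For nonempty $B$, let $b_0$ maximize $\ell_B$, so that $\ell_B(a)=P(B)(\langle a,b_0\rangle-|a|^2/2)$. If $|b_0|<1$, then $T(B)\le1/2$ and we take $a=0$. Otherwise put $b=b_0\min\{1,h/|b_0|\}$, and take $a\in\mathcal N$ with $|a-b|\le\sqrt\eta\,|b|$. Then $\langle a,b_0-b\rangle\ge0$, so
$$\ell_B(a)\ge\tfrac12P(B)(|b|^2-|a-b|^2)\ge(1-\eta)\min\{x,T(B)\}.\qquad∎$$

*Upper bound.* Let $S=|A|^M$, $0<\eta<1/3$ and $x=(1+3\eta)\Lambda(S,u)$. If $\Gamma_M>x$, then $T(B)+T(L\setminus B)>x$ for some $B\subset L$. By Lemma 5.5, there are $a,b\in\mathcal N$ with
$$\sum_{s\in L}\max\{\ell_s(a),\ell_s(b)\}\ge(1-\eta)x-1.$$
The summands are independent. Lemma 5.4 and a union bound give, for every $\beta\in(0,1)$,
$$\Pr(\Gamma_M>x)\le K^*\nu^2\exp\{SG(\beta)-\beta(1-\eta)x+1\}.\tag{13}$$

Put $u'=u+1+\ln(K^*\nu^2)$. Uniformly in $M$, we have $u'-u=o(u+S)$. Homogeneity, continuity and (10) give $\Lambda(S,u')\sim\Lambda(S,u)$. Hence $(1-\eta)x\ge\Lambda(S,u')$ for large $u$. Choose $\beta$ as in (11) for $(S,u')$. Then (13) is at most $e^{-u}$, so $Q_M(u)\le x$.

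*Lower bounds.* For nondegenerate $M$, Lemma 5.1 gives $Q_M(u)\ge z_u^2/2\sim u$. This proves the assertion for fixed $M$.

For the uniform source, it suffices to consider sequences with $u\to\infty$ and $u/S\to v\in[0,\infty]$. The case $v=\infty$ follows from the same bound. If $v<\infty$, then $S\to\infty$. Let $\zeta_s$ be the first coordinate of $Z_s$, $B=\{s:\zeta_s>0\}$ and $p=|B|/S$. By (4),
$$F\ge\sqrt{\frac{\min(p,1-p)}{\max(p,1-p)}}\ \frac1{\sqrt S}\sum_s|\zeta_s|.$$
The first factor tends to one in probability and is independent of the $|\zeta_s|$.

Choose $\theta$ with $v(\theta)=v$, and put $m=\kappa'(\theta)=\sqrt{2\Lambda(1,v)}$. The Cramér rate function of $|\zeta|$ equals $v$ at $m$, and increases strictly on $[E|\zeta|,\infty)$. Hence, for every $m'<m$,
$$e^u\Pr\Big(\sum_s|\zeta_s|>m'S\Big)\to\infty.$$
This follows from Cramér's theorem if $v>0$, and from the law of large numbers if $v=0$. Thus $\liminf Q_M(u)/S\ge m^2/2=\Lambda(1,v)$. ∎

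### 5.4. Proof of Theorem 2.3

*The functions $H$ and $\Psi$.* The logarithm in the definition of $H$ equals
$$h_\beta(x)=\ln E\exp\{\beta(x\zeta-x^2/2)^+\}.$$
For each $\beta<1$, it is $O(x)$ at zero and has Gaussian decay at infinity. It is convex and smooth in $\beta$. So $H$ is finite, convex and differentiable on $(-\infty,1)$, with
$$H(0)=0,\qquad H'(0)=2\int_0^\infty E(\zeta-x/2)^+dx=1.$$
Since $h_1(x)=\ln(2\Phi(x/2))\to\ln2$ as $x\to\infty$, monotone convergence gives $H(\beta)\to\infty$ as $\beta\uparrow1$.

Consequently $\Psi(\rho,u)\ge\rho+u$, with equality on both axes. As an infimum of linear functions, $\Psi$ is concave and upper semicontinuous. These facts make it continuous on $[0,\infty)^2$.

*The probabilities of the contexts.* Let $\mu=-\lim M^{-1}E\ln P(U_1^M)$. Some transition law is not uniform, so $\mu>\ln|A|$ by Jensen's inequality. For the same reason, the irreducible matrix with weights $\sqrt{P(a|s)/|A|}$ on the transitions $s\to s'$ has row sums at most one, and some row sum less than one. Its spectral radius is less than one, which gives
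$$\Big(\sum_{s\in A^M}\sqrt{P(s)}\Big)^2\le C|A|^Me^{-cM}=o(\rho_M).\tag{14}$$

We apply the local limit theorem for nonlattice additive functionals of a finite irreducible aperiodic chain (Hervé and Pène, 2010, Section 5) to the chain $U_{t-M^*}^t$. After conditioning on the initial word, it states that, for each class $L$ and each continuous $\varphi$ with compact support,
$$\frac{\sigma\sqrt{2\pi M}}{|A|^M}\sum_{s\in L}\varphi(y+\ln P(s))=\frac{|L|}{|A|^M}\,e^{-(y-\mu M)^2/(2\sigma^2M)}\int\varphi+o(1),\tag{15}$$
uniformly in $y\in\mathbb R$. In particular, any unit interval contains $\ln P(s)$ for at most $C\rho_M$ contexts. By truncation, (15) extends to continuous $\varphi$ with exponentially decaying tails. We use it for $\varphi(y)=h_\beta(e^{y/2})$, whose integral is $H(\beta)$.

Bounded $M$ is covered by Theorem 2.2. So consider sequences with $M\to\infty$, $u\to\infty$ and $u/\rho_M\to v\in[0,\infty]$. Write $\rho=\rho_M$ and $\Psi=\Psi(\rho,u)$.

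*Upper bound.* Fix a small $\eta>0$. In each split, name the blocks so that $p=P(B)/P(L)\le1/2$.

Let $F_1$ be the maximum of $|\sum_se_B(s)Z_s|$ over splits with $p\ge\eta$. For these splits $|e_B(s)|\le C_\eta\sqrt{P(s)}$, so $EF_1=o(\sqrt\rho)$ by (14). Except with probability $e^{-u-2}$,
$$F_1\le\sqrt{2u+4}+o(\sqrt\rho)\le(1+o(1))\sqrt{2\Psi}.$$

For the remaining splits, fix $\beta\in(0,1)$ such that $(u+\rho H(\beta))/\beta\le(1+\eta)\Psi$ eventually. This is possible because $u/\rho$ converges in $[0,\infty]$. By (15), uniformly in $a$,
$$\ln E\exp\Big\{\beta\sum_{s\in L}\ell_s(a)^+\Big\}=\sum_{s\in L}h_\beta\big(|a|\sqrt{P(s)}\big)\le(1+o(1))\rho H(\beta).$$
Put $x=(1+4\eta)\Psi$. Since $\ell_B(a)\le\sum_{s\in L}\ell_s(a)^+$, Lemma 5.5 gives
$$\Pr\Big(\max_L\max_{B\subset L}T(B)>x\Big)\le K^*\nu\exp\{(1+o(1))\rho H(\beta)-\beta(1-\eta)x+1\}.$$
Eventually this is at most $e^{-u-2}$, because $\ln\nu=o(\Psi)$. Also $\Pr(\max_LT(L)>2u)\le e^{-u-2}$, since each $2T(L)$ is chi-square with $|A|-1$ degrees of freedom.

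Outside these events, (5) bounds $|\sum_se_B(s)Z_s|$ for every split with $p<\eta$ by
$$\frac{\sqrt{2x}+\sqrt{4\eta u}}{\sqrt{1-\eta}}\le(1+C\sqrt\eta)\sqrt{2\Psi}.$$
The three exceptional probabilities sum to less than $e^{-u}$. Hence $\limsup Q_M(u)/\Psi\le1$.

*Lower bound.* If $v=\infty$, use $\tau\ge z_u$. Suppose $v<\infty$. Let $L$ be a largest class, let $\zeta_s$ be the first coordinate of $Z_s$, and put
$$x_s=e^{\mu M/2}\sqrt{P(s)},\qquad I=\{s\in L:x_s\le M\},\qquad V=\sum_{s\in I}(x_s\zeta_s-x_s^2/2)^+.$$
By (15) at $y=\mu M$, we have $\rho^{-1}\ln Ee^{\beta V}\to H(\beta)$ for all $\beta<1$. The terms with $x_s>M$, which were omitted, contribute $o(\rho)$. For $\beta\ge1$ the limit is infinite, by monotonicity.

This limit function is lower semicontinuous, finite near zero, differentiable on $(-\infty,1)$ and steep at $1$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives a large deviation principle for $V/\rho$, with speed $\rho$ and rate $H^*(y)=\sup_{\beta<1}\{\beta y-H(\beta)\}$. In particular, $V/\rho\to1$ in probability.

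We have $H^*(1)=0$, and $H^*(\Psi(1,v))\le v$ by the definition of $\Psi$. If $v>0$, convexity gives $H^*(y)<v$ for $1\le y<\Psi(1,v)$. Thus, whether $v$ is positive or zero,
$$e^u\Pr(V>y\rho)\to\infty\qquad\text{for every }y<\Psi(1,v).\tag{16}$$

Take $B=\{s\in I:\zeta_s>x_s/2\}$. Then $V$ is a value of $\ell_B$, so $T(B)\ge V$. Moreover,
$$P(B)/P(L)\le\bar p:=CM^2|A|^Me^{-\mu M}\to0.$$
By (5), $F\ge\sqrt{2V}-\sqrt{2\bar p\,T(L)}$. For every $\eta>0$,
$$\Pr(\bar p\,T(L)>\eta\rho)\le Ce^{-\eta\rho/(2\bar p)}=o(e^{-u}),$$
because $u=O(\rho)$. Together with (16), this gives $\liminf Q_M(u)/\rho\ge\Psi(1,v)$. ∎

### 5.5. Proof of Theorem 2.4

Write $\lambda_{n,M}=c_1u_n+c_2|A|^M$, and take $\delta=1/2$. Choose $\gamma>0$ so small that $\bar M=\lfloor\gamma\ln n\rfloor$ eventually satisfies $\bar M\in\mathcal M_n$ and $|A|^{\bar M}\le\sqrt n$. First suppose that $c_1>1$ and $c_2>\ln2$.

*Orders $M<M^*$.* The conditional entropy of a symbol given $M$ past symbols exceeds the entropy rate. By the ergodic theorem, every candidate of such an order eventually loses at least $cn$ in log-likelihood against $\mathcal L^*_{M^*}$. The penalty of the latter is $O(u_n)$, so these orders are excluded.

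*Orders $M^*\le M\le\bar M$.* By (8), (10) and Theorem 2.2, there is $\varepsilon>0$ such that, eventually almost surely,
$$\hat\Gamma_{n,M}\le(1-2\varepsilon)\lambda_{n,M}\qquad(M^*\le M\le\bar M).\tag{17}$$
By Lemma 5.3, $\mathcal L_M^*$ is the only maximizer at each of these orders. This suffices when $K^*\ge2$.

If $K^*=1$, then $M^*=0$. By Lemma 5.3(b), a candidate with at least two classes has criterion at most $\ln\mathrm{ML}_M(\mathcal L_M^*)-\varepsilon\lambda_{n,M}$. Evaluating the likelihood of order $0$ at the empirical law of $X_{M+1}^n$ gives
$$\ln\mathrm{ML}_M(\mathcal L_M^*)\le\ln\mathrm{ML}_0(\mathcal L_0^*)+CM.$$
For large $n$ we have $CM<\varepsilon\lambda_{n,M}$ for all $M$. So the candidate loses to the one-class model.

*Orders $M>\bar M$.* Put $S=|A|^M$. A fitted model with $k$ classes is determined by a map $A^M\to\{1,\dots,k\}$ and a table of counts. It therefore belongs to a nonrandom list of at most $k^S(n+1)^{k|A|}$ kernels.

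For each kernel, the likelihood ratio against the source, given $X_1^M$, has mean at most one. Apply Markov's inequality and sum over the list and over $k,M\le n$. Except with probability $n^{-2}$, every candidate with $k$ classes satisfies
$$\ln\mathrm{ML}_M(\mathcal L)\le\ln P(X_{M+1}^n|X_1^M)+S\ln k+k|A|\ln(n+1)+4\ln n.$$
The first term on the right is at most $\ln\mathrm{ML}_{M^*}(\mathcal L^*_{M^*})+CM$. For $k\ge2$ we have $\ln k\le(k-1)\ln2$ and $k\le2(k-1)$. Hence the criterion of the candidate exceeds that of $\mathcal L^*_{M^*}$ by at most
$$-(k-1)\big[(c_2-\ln2)S-2|A|\ln(n+1)\big]+CM+O(\ln n).$$
This is negative for large $n$, uniformly in $k$ and $M$, because $S\ge n^{\gamma\ln|A|}$. The Borel–Cantelli lemma completes the proof of consistency.

*Failure.* In each of the three stated cases, there is $v_0>0$ such that
$$c_1v+c_2<v+g(v)\qquad\text{for all }v\in[v_0,|A|v_0].$$
If $c_1<1$, take $v_0$ large. If $c_2<1/\pi$, take it small. If $c_2<\ln2$, choose $v_0$ with $g(v_0)>c_2$, and then let $c_1-1$ be small.

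For large $n$, choose $M_n\ge1$ with $u_n/|A|^{M_n}$ in this interval. By compactness, $\lambda_{n,M_n}\le(1-\varepsilon)\Lambda(|A|^{M_n},u_n)$ for some $\varepsilon>0$. For the uniform source, Theorems 2.1(2) and 2.2 show that a two-class partition infinitely often has criterion greater than $\ln\mathrm{ML}_{M_n}(\mathcal L^*_{M_n})$. This quantity is at least $\ln\mathrm{ML}_0(\mathcal L_0^*)$, since discarding observations cannot lower a maximized likelihood. At those times no maximizer is correct. ∎

### 5.6. Proof of Corollary 3.1

Work on $E_n$, with $\lambda=o(n)$ and $\hat\Gamma_{n,M}\le(1-\varepsilon')\lambda$ for a fixed $\varepsilon'>0$. By (8), this holds eventually almost surely in the first assertion. Suppose that the current partition refines $\mathcal L_M^*$, as it does at the start.

For two blocks in the same class $L$, Taylor's formula gives
$$J(B,B')=(1+o(1))\frac{N(B)N(B')}{2(N(B)+N(B'))}|\hat p_B-\hat p_{B'}|_L^2=o(\min\{N(B),N(B')\}).$$
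For blocks in different classes, with $N(B)\le N(B')$, Pinsker's inequality gives $J(B,B')\ge cN(B)$. If $B$ is a whole class, this exceeds $\lambda$. Otherwise, $B$ has a cheaper partner in its own class. So the algorithm never merges across classes.

Suppose that $L$ still consists of $k\ge2$ blocks $B_i$, with counts $N_i$. We have
$$\sum_{i<j}N_iN_j|\hat p_{B_i}-\hat p_{B_j}|_L^2=N(L)\sum_iN_i|\hat p_{B_i}-\hat p_L|_L^2,\qquad \sum_{i<j}(N_i+N_j)=(k-1)N(L).$$
By (7), the average of $J(B_i,B_j)$ with weights $N_i+N_j$ is at most $(1+o(1))\hat\Gamma_{n,M}<\lambda$. The algorithm therefore continues until it reaches $\mathcal L_M^*$.

For the second assertion, (17) makes this argument valid simultaneously for $M^*\le M\le\bar M$. Section 5.5 excludes the outputs at all other orders. One run takes $O(nM+|A|^{3M})$ operations, and the sum over the orders used is $O(n^3)$. ∎
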